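\documentclass[12pt,leqno]{amsart}

\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[2]{\left\Vert #1 \right\Vert_{#2}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\scalar}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\expect}{\mathbf E}
\newcommand{\wc}{\mathcal E}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title[The worst case error of MCMC]
{The worst case error of Markov chain Monte Carlo from a non-stationary start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
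We study the largest mean square error of Markov chain Monte Carlo that is
compatible with a given absolute spectral gap and a given $\chi^2$-contrast of
the initial distribution. On the unit ball of $\ell_\infty$ we find its exact
value if the contrast is at most one and either the run lasts at least 21
relaxation times or the chains are reversible with nonnegative spectrum. For
every contrast, the worst case on $\ell_4$ and on $\ell_\infty$ exceeds the
stationary one only by a term of order $n^{-3}$, where $n$ is the sample size.
The known bounds give $n^{-2}$. On $\ell_2$, with a lower bound on the
stationary probabilities, we also find the exact value, and there the known
term of order $n^{-2}$ is sharp. Consequently, for large budgets, the usual
logarithmic burn-in is optimal on $\ell_2$, while the optimal burn-in on
$\ell_4$ and $\ell_\infty$ is zero.
\end{abstract}

\maketitle

\section{Introduction}

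Let $\pi$ be a distribution with positive weights on a finite set $D$, and
suppose that we need the mean
\[
S(f)=\sum_{x\in D}f(x)\pi(x)
\]
of a function $f:D\to\R$. Markov chain Monte Carlo (MCMC) uses a chain
$X_1,X_2,\dots$ whose transition matrix $P$ preserves $\pi$. The first state
has some distribution $\nu$. One discards $n_0$ states, the burn-in, and
averages over the next $n$. The method and its error are
\[
S_{n,n_0}(f)=\frac1n\sum_{i=1}^n f(X_{n_0+i}),\qquad
e_\nu(S_{n,n_0},f)^2=\expect\abs{S_{n,n_0}(f)-S(f)}^2 .
\]

Let $1-\beta$ be the absolute spectral gap. For reversible chains,
$p\in\set{2,4,\infty}$ and $\norm{f}{p}\le1$, the main theorem of Rudolf
\cite[Theorem~11]{rudolf10} gives
\begin{equation}\label{known}
e_\nu(S_{n,n_0},f)^2\le\frac{2}{n(1-\beta)}
+\frac{C_p\,\beta^{n_0}}{n^2(1-\beta)^2}.
\end{equation}
Here $C_4$ and $C_\infty$ are multiples of $\norm{\nu/\pi-1}{\infty}^{1/2}$,
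and $C_2$ carries the further factor $\norm{1/\pi}{\infty}^{1/2}$. In
\cite{rudolf12} the first of these quantities was replaced by the smaller
number $\chi=\norm{\nu/\pi-1}{2}$, whose square is the $\chi^2$-contrast. The
first term of \eqref{known} comes from the stationary case. There the worst
case is known to be $W/n^2$, where
\[
W=W(n)=\sum_{i,j=1}^n\beta^{\abs{i-j}}
=\frac{n(1+\beta)}{1-\beta}-\frac{2\beta(1-\beta^n)}{(1-\beta)^2}.
\]
The second term pays for the start, and the recommended burn-in is derived from
it. By how much does a non-stationary start really increase the worst case
error?\\

The paper is organized as follows. Section~\ref{prel} fixes the class of chains
and compares two sequences of weights. Section~\ref{err_sec} contains the upper
bounds and the examples that match them. To describe the results put
\[
\xi=\beta^{n_0}\chi,\qquad m=n(1-\beta),\qquad
V=V(n)=\sum_{j=1}^n(2j-1)\beta^{j-1}.
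\]
For $\norm{f}{\infty}\le1$ we prove
\begin{equation}\label{exact}
e_\nu(S_{n,n_0},f)^2\le\frac{W+\sqrt{W^2+4\xi^2V^2}}{2n^2}.
\end{equation}
This holds for all $n$ if the chain is reversible with nonnegative eigenvalues.
It holds for every chain with $\norm{P-S}{\ell_2\to\ell_2}\le\beta$, reversible
or not, if $m\ge\max\set{21,7\xi}$. For all $\beta$, $n$, $n_0$ and $\chi\le1$
there is a chain on two states with equality in \eqref{exact}.

The right-hand side of \eqref{exact} exceeds $W/n^2$ by a term of order
$n^{-3}$. So the second term of \eqref{known} does not have the optimal order.
For $m\ge1$ and arbitrary contrast we obtain the following orders for the
excess of the worst case over $W/n^2$. In the first row $\mu\le1/3$ is a lower
bound for $\min\pi$, and $\chi^2\le1/\mu-1$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{|c|c|c|}
\hline
&\text{known upper bound}&\text{true order}\\ \hline
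\ell_2&\xi\,\mu^{-1/2}m^{-2}&\xi\,\mu^{-1/2}m^{-2}\\
\ell_4&\xi\,m^{-2}&\min\set{\xi^2m^{-3},\ \xi\,m^{-2}}\\
\ell_\infty&\xi\,m^{-2}&\min\set{1,\ m^{-2}\log^2(1+\xi/\sqrt m)}\\ \hline
\end{array}
\]
In the last row the lower bound is proved if $\chi\le1$, and for all $\chi$ if
$n_0=0$ and $\beta\ge9/10$. In the first row we have an exact formula. It shows
that the factor $\norm{1/\pi}{\infty}^{1/2}$, which is singled out as a
drawback in \cite{rudolf10}, cannot be removed. The precise statements are
collected in Theorem~\ref{main_thm}.

Section~\ref{burn_sec} treats the burn-in. If $\xi^2\le m$ and $m\ge49$, then
for $\norm{f}{\infty}\le1$ the second term of \eqref{known} can be deleted.
Thus a longer run needs a shorter burn-in. If the budget $n+n_0$ is fixed and
large, then on $\ell_2$ the recipe of \cite{rudolf10} is optimal after a small
change of its constant. On $\ell_4$ and $\ell_\infty$ it is then optimal to
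discard nothing.

\section{Preliminaries}\label{prel}

\subsection{Chains and their worst case error}
All norms $\norm{\cdot}{p}$ and the scalar product $\scalar{\cdot}{\cdot}$ are
weighted by $\pi$. We regard $S$ also as the projection onto the constants. We
write $\ell_2^0$ for its kernel and $\sd(h)=\norm{h-S(h)}{2}$. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants.

Fix $\beta\in(0,1)$ and $\chi>0$. Throughout,
\[
\gamma=1-\beta,\qquad m=n\gamma,\qquad \xi=\beta^{n_0}\chi,
\]
where $n\ge1$ and $n_0\ge0$ are integers. A chain $(D,\pi,P,\nu)$ is
\emph{admissible} if
\[
\pi P=\pi,\qquad \norm{P-S}{\ell_2\to\ell_2}\le\beta,\qquad
\norm{\frac\nu\pi-1}{2}\le\chi .
\]
For reversible $P$ the operator norm is the second largest absolute value of an
eigenvalue. We call a chain \emph{positive} if it is reversible and has no
negative eigenvalue. Lazy reversible chains are positive. So is
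\[
P_\beta=\beta I+(1-\beta)S,
\]
the chain that Le\'on and Perron \cite{leon_perron} used as a comparison chain
for large deviations.

For $p\in\set{2,4,\infty}$ let
\[
\wc_p(n,n_0)=\sup e_\nu(S_{n,n_0},f)^2,\qquad
R_p(n,n_0)=\wc_p(n,n_0)-\frac{W}{n^2}.
\]
The supremum runs over all admissible chains and all $f$ with
$\norm{f}{p}\le1$. For $p=2$, and only then, we also fix $\mu\in(0,1/2]$ and
require $\min\pi\ge\mu$. In that case we assume $\chi^2\le1/\mu-1$, because no
initial distribution has a larger contrast, and we put
\[
\kappa=\frac{1-2\mu}{\sqrt{\mu(1-\mu)}}.
\]

\subsection{Representation of the error}
Let $c_0=1$ and $c_k=2$ for $k\ge1$. For $0\le k<n$ define
\[
s_k=\sum_{i=0}^{n-k-1}\beta^i,\qquad
A_k=c_k(n-k)\beta^k,\qquad B_k=c_ks_k\beta^k .
\]
Sums over $k$ without limits run from $0$ to $n-1$. We have
\[
W=\sum_kA_k,\qquad V=\sum_kB_k=\sum_{i,j=1}^n\beta^{\max\set{i,j}-1}.
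\]
These expressions and the closed form of $W$ give
\begin{equation}\label{WV_up}
V\le W\le\frac{2m}{\gamma^2},\qquad V\le\frac{1+\beta}{\gamma^2},\qquad
W\ge\frac{(1+\beta)(m-1)}{\gamma^2}.
\end{equation}
Moreover $W\ge ns_0$, $V\ge s_0^2$ and $\gamma s_0\ge1-e^{-m}$. Hence
\begin{equation}\label{WV_order}
W\asymp\frac{m}{\gamma^2},\qquad V\asymp\frac1{\gamma^2}
\qquad\text{if }m\ge1.
\end{equation}

Given $f$, we always write
\[
g=f-S(f),\qquad G=\norm{g}{2}^2,\qquad v_k=\beta^{-k}P^kg .
\]
Then $v_k\in\ell_2^0$ and $\norm{v_k}{2}^2\le G$. The next identity is
\cite[Proposition~7]{rudolf10}, ordered by the lag $k$. Our time index is
shifted by one, since $X_1$ has the distribution $\nu$.

\begin{lemma}\label{repr_lem}
For an admissible chain let $1+d_i$ be the density of $X_{n_0+i}$ with respect
to $\pi$. Then $d_i\in\ell_2^0$, $\norm{d_i}{2}\le\xi\beta^{i-1}$ and
\begin{equation}\label{repr}
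n^2e_\nu(S_{n,n_0},f)^2=\sum_kA_k\scalar{g}{v_k}
+\sum_kc_k\sum_{i=1}^{n-k}\scalar{d_i}{gP^kg}.
\end{equation}
The first sum equals $n^2e_\pi(S_{n,0},f)^2$, and
\begin{equation}\label{basic}
\Big|n^2e_\nu(S_{n,n_0},f)^2-\sum_kA_k\scalar{g}{v_k}\Big|
\le\xi\sum_kB_k\sd(gv_k).
\end{equation}
If $P=P_\beta$ and $d=\nu/\pi-1$, then
\begin{equation}\label{sticky}
n^2e_\nu(S_{n,n_0},f)^2=WG+\beta^{n_0}V\scalar{d}{g^2}.
\end{equation}
\end{lemma}

\begin{proof}
With the adjoint $P^*$ we have $d_i=(P^*)^{n_0+i-1}(\nu/\pi-1)$, and $P^*$ has
norm at most $\beta$ on $\ell_2^0$. The Markov property gives
\[
\expect\, g(X_{n_0+i})g(X_{n_0+i+k})=\scalar{1+d_i}{gP^kg}.
\]
Expanding the square yields \eqref{repr}. Since $S(d_i)=0$, the Cauchy--Schwarz
inequality gives \eqref{basic}. For $P_\beta$ we have $v_k=g$ and
$d_i=\beta^{n_0+i-1}d$.
\end{proof}

\subsection{Comparison of the weights}
The two sums in \eqref{basic} weight the lags differently. We want to set a
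loss in the first sum against a gain in the second. The following lemma makes
this possible.

\begin{lemma}\label{weights}
\begin{enumerate}[(i)]
\item For $y\in[0,1]$ we have
\[
\sum_k\frac{B_k}{V}(1-y^k)\le2\sum_k\frac{A_k}{W}(1-y^k).
\]
\item If $m>3$, then for $\omega\in\R$ we have
\[
\sum_k\frac{B_k}{V}(1-\cos k\omega)
\le\frac{m}{m-3}\sum_k\frac{A_k}{W}(1-\cos k\omega).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The terms with $k=0$ vanish. The ratio $\rho_k=B_k/A_k$ is the average of
$1,\beta,\dots,\beta^{n-k-1}$, so it increases with $k$. In particular
$V\ge\rho_0W$.

(i) It is enough to show $\sum_k A_k(2\rho_0-\rho_k)(1-y^k)\ge0$. The factor
$2\rho_0-\rho_k$ changes its sign at most once, from plus to minus. The
sequence $(1-y^k)/k$, $k\ge1$, is nonnegative and nonincreasing. So it suffices
to prove
\begin{equation}\label{first_moment}
\rho_0\sum_kkA_k\ge\frac12\sum_kkB_k .
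\end{equation}
The right-hand side equals $\sum_{j=1}^{n-1}\beta^j\,j(j+1)/2$. On the left we
multiply out and drop the powers $\beta^j$ with $j\ge n$. This gives
\[
\frac2n\sum_{i=0}^{n-1}\beta^i\sum_kk(n-k)\beta^k
\ge\sum_{j=1}^{n-1}\beta^j\,j(j+1)\Big(1-\frac{2j+1}{3n}\Big).
\]
The differences of the coefficients have the partial sums
\[
\sum_{j=1}^Jj(j+1)\Big(\frac12-\frac{2j+1}{3n}\Big)
=\frac{J(J+1)(J+2)}{6}\Big(1-\frac{J+1}{n}\Big),
\]
which are nonnegative for $J<n$. Since $\beta^j$ decreases, summation by parts
proves \eqref{first_moment}.

(ii) We may assume $\cos\omega\ne1$. Put $x_k=\beta^k(1-\cos k\omega)$. Then
\[
\sum_{k=1}^\infty x_k
=\frac{\beta(1+\beta)(1-\cos\omega)}{(1-\beta)\abs{1-\beta e^{i\omega}}^2}.
\]
Logarithmic differentiation with respect to $\beta$ gives
\[
\frac{\sum_{k=1}^\infty kx_k}{\sum_{k=1}^\infty x_k}
=1+\frac{\beta}{1+\beta}+\frac{\beta}{1-\beta}
+2\operatorname{Re}\frac{\beta e^{i\omega}}{1-\beta e^{i\omega}}
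\le\frac3\gamma .
\]
This weighted mean of $k$ does not increase if we keep only $k<n$. Therefore
$\sum_k(n-k)x_k\ge(1-3/m)\,n\sum_kx_k$. Finally $s_k\le s_0=n\rho_0$ implies
$B_k/V\le c_kn\beta^k/W$, and the claim follows.
\end{proof}

\section{Error bounds}\label{err_sec}

We proceed in three steps. First we prove two upper bounds that will turn out
to be attained. Then we prove upper bounds of the right order for arbitrary
contrast. In the last step we construct the examples.

\subsection{Upper bounds with optimal constants}
On $\ell_2$ the two sums in \eqref{basic} can be estimated separately.

\begin{proposition}\label{up_2}
Let the chain be admissible with $\min\pi\ge\mu$, and let $\norm{f}{2}\le1$.
Then
\[
n^2e_\nu(S_{n,n_0},f)^2\le W+\kappa\,\xi V .
\]
\end{proposition}

\begin{proof}
We begin with a weighted form of the skewness bound of Wilkins \cite{wilkins}.
Let $h\in\ell_2^0$ with $\norm{h}{2}=1$, and let $H=h(x)>0$ be its maximum. Then
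\[
H=\scalar{h}{\mathbf 1_{\set{x}}/\pi(x)-1}\le\sqrt{1/\mu-1}
\]
and
\[
0\le S\big((H-h)(h+1/H)^2\big)=H-1/H-S(h^3).
\]
Hence $S(h^3)\le\kappa$, and the same holds for $-h$.

By a theorem of Banach \cite{banach}, the norm of a symmetric multilinear form
on a real Hilbert space is the supremum of its absolute value at
$(h,\dots,h)$ over unit vectors $h$. We apply this to the form $S(h_1h_2h_3)$
on $\ell_2^0$ and obtain
$\sd(gv_k)\le\kappa\norm{g}{2}\norm{v_k}{2}\le\kappa$. Since also
$\scalar{g}{v_k}\le1$, the claim follows from \eqref{basic}.
\end{proof}

On $\ell_\infty$ the two sums compete. If $\scalar{g}{v_k}=1$, then $gv_k$ is
constant and the lag $k$ contributes nothing to the second sum. Put
\[
t=\frac{\xi V}{W},\qquad\lambda=\frac{1+\sqrt{1+4t^2}}{2}.
\]
Then $\lambda(\lambda-1)=t^2$, and $\lambda$ is the largest eigenvalue of
$\left(\begin{smallmatrix}1&t\\t&0\end{smallmatrix}\right)$, with eigenvector
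$(\lambda,t)$. Thus
\begin{equation}\label{eigen}
\lambda=\max_{0\le z\le1}\Big(z+2t\sqrt{z(1-z)}\Big).
\end{equation}
The right-hand side of \eqref{exact} is $\lambda W/n^2$.

\begin{proposition}\label{up_infty}
Let the chain be admissible and let $\norm{f}{\infty}\le1$. Suppose that the
chain is positive or that $m\ge\max\set{21,7\xi}$. Then
\[
n^2e_\nu(S_{n,n_0},f)^2\le\lambda W .
\]
\end{proposition}

\begin{proof}
The error is a convex and even function of $f$ that vanishes on constants. So
we may assume that $f$ takes only the values $\pm1$ and that
$r=S(f)\in[0,1)$. Then
\[
G=1-r^2,\qquad g^2=G-2rg,\qquad\norm{g}{\infty}=1+r .
\]
Write $v_k=\theta_kg+w_k$, where $w_k$ is orthogonal to $1$ and $g$. Then $w_k$
is also orthogonal to $g^2$. Hence the two terms in
$gv_k-S(gv_k)=-2r\theta_kg+gw_k$ are orthogonal, and
\begin{equation}\label{sd_binary}
\sd(gv_k)^2\le4r^2\theta_k^2G+(1+r)^2\norm{w_k}{2}^2 .
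\end{equation}
Put $\e_k=1-\theta_k\ge0$ and
\[
a=\sum_k\frac{A_k}{W}\e_k,\qquad b=\sum_k\frac{B_k}{V}\e_k,\qquad
Q=\frac{n^2e_\nu(S_{n,n_0},f)^2}{W}.
\]
By \eqref{basic} and Jensen's inequality,
\begin{equation}\label{Q}
Q\le G(1-a)+t\Big(\sum_k\frac{B_k}{V}\sd(gv_k)^2\Big)^{1/2}.
\end{equation}
We have to show $Q\le\lambda$.

\emph{Positive chains.} The spectrum of $P/\beta$ on $\ell_2^0$ lies in
$[0,1]$. So $(\theta_k)$ is a convex combination of sequences $(y^k)$ with
$y\in[0,1]$, and Lemma~\ref{weights}(i) gives $b\le2a$. Furthermore
$\norm{v_k}{2}^2=\theta_{2k}G\le\theta_kG$, that is,
$\norm{w_k}{2}^2\le G\theta_k\e_k$. We insert this and
$(1+r)^2\le4r^2+2G$ into \eqref{sd_binary} and get
\[
\sd(gv_k)^2\le G\theta_k(4r^2+2G\e_k)\le4z_k(1-z_k),
\qquad z_k=G(1-\e_k/2).
\]
Let $z=G(1-b/2)$. By concavity the sum in \eqref{Q} is at most $4z(1-z)$, and
$b\le2a$ gives $G(1-a)\le z$. Now \eqref{eigen} shows $Q\le\lambda$.

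\emph{General chains.} Let $m\ge\max\set{21,7\xi}$. By \eqref{WV_up} we have
$t\le\xi/(m-1)\le1/6$, and so $\lambda\le1+t^2\le37/36$. If $r\ge1/2$, we use
\[
\sd(gv_k)\le(1+r)\sqrt{1-r^2}\le3/2
\]
and obtain $Q\le3/4+1/4\le\lambda$.

Now let $r<1/2$. The operator $T=P/\beta$ is a contraction on $\ell_2^0$.
Therefore the function
\[
1+2\sum_{k=1}^\infty\theta_k\zeta^k
=G^{-1}\scalar{(I+\zeta T)(I-\zeta T)^{-1}g}{g}
\]
has nonnegative real part for complex $\abs{\zeta}<1$. By the theorem of
Herglotz, $(\theta_k)$ is an average of sequences $(\cos k\omega)$ with respect
to a probability measure. Lemma~\ref{weights}(ii) gives $b\le7a/6$, and hence
$\lambda b\le6a/5$.

We have $\norm{w_k}{2}^2\le G(1-\theta_k^2)$ and $1-\theta_k^2\le2\e_k$. Since
$(1+r)^2-4r^2=(1+3r)(1-r)$, inequality \eqref{sd_binary} shows that the sum in
\eqref{Q} is at most $GY$, where
\[
Y=4r^2+2(1+3r)(1-r)b .
\]
From $t^2=\lambda(\lambda-1)$ we get
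$t\sqrt{GY}\le(\lambda-1)G+\lambda Y/4$. Altogether
\begin{align*}
Q&\le\lambda-(1-r)\Big((1+r)a-\frac{1+3r}{2}\,\lambda b\Big)\\
&\le\lambda-(1-r)\,\frac{2-4r}{5}\,a\le\lambda .\qedhere
\end{align*}
\end{proof}

\subsection{Upper bounds for arbitrary contrast}
The same competition takes place on $\ell_4$. The next lemma says that $gP^kg$
is nearly constant whenever $f$ is nearly extremal for the stationary problem.

\begin{lemma}\label{stability}
Let the chain be admissible, let $\norm{f}{4}\le1$ and put $\eta=1-G$. Then for
all $k\ge0$
\[
\sd(gP^kg)\lesssim\beta^{3k/4}\norm{v_k-g}{2}+\beta^{k/4}\sqrt\eta .
\]
\end{lemma}

\begin{proof}
We have $\eta=1-\norm{f}{2}^2+S(f)^2\in[0,1]$. Hence $S(f)^2\le\eta$ and
$\norm{f^2-1}{2}^2\le2\eta$. Let $f_0=1$ where $f\ge0$ and $f_0=-1$ elsewhere.
Both $\abs{f-f_0}$ and $\abs{f-f_0}^2$ are at most $\abs{f^2-1}$. So $h=g-f_0$
satisfies
\[
\norm{h}{2}+\norm{h}{4}^2\lesssim\sqrt\eta .
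\]
Since $g^2=1+2f_0h+h^2$, this gives $\sd(g^2)\lesssim\sqrt\eta$.

The operator $T=P^k-S-\beta^k(I-S)$ has norm at most $2\beta^k$ on $\ell_2$ and
at most $4$ on $\ell_\infty$. As in \cite{rudolf10} we interpolate: by the
Riesz--Thorin theorem its norm on $\ell_4$ is $\lesssim\beta^{k/2}$. Thus
$\norm{Th}{4}^2\lesssim\beta^k\sqrt\eta$. From $Tg=\beta^k(v_k-g)$ we also get
\[
\norm{Tf_0}{4}^2\le\norm{Tf_0}{\infty}\norm{Tg-Th}{2}
\lesssim\beta^k\big(\norm{v_k-g}{2}+\sqrt\eta\big).
\]
Hence $\norm{Tg}{4}^2$ obeys the same bound. Now decompose
\[
gP^kg=\beta^kg^2+f_0\,Tg+h\,Tg .
\]
The first term has been estimated, and
$\norm{f_0\,Tg}{2}=\beta^k\norm{v_k-g}{2}$. For the third we use
\[
\norm{h\,Tg}{2}\le\norm{h}{4}\norm{Tg}{4}
\le\beta^{k/4}\norm{h}{4}^2+\beta^{-k/4}\norm{Tg}{4}^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{up_order}
If $m\ge1$, then
\begin{align*}
R_4(n,n_0)&\lesssim\min\set{\frac{\xi^2}{m^3},\frac{\xi}{m^2}},\\
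R_\infty(n,n_0)&\lesssim\min\set{1,\frac{\log^2(1+\xi/\sqrt m)}{m^2}}.
\end{align*}
\end{proposition}

\begin{proof}
Let $\norm{f}{4}\le1$ and $K=\xi/\sqrt m$. Let
\[
\Gamma=W-\sum_kA_k\scalar{g}{v_k}
\]
be the amount by which $f$ misses the stationary worst case. Then
$\Gamma\le W$. From $\norm{v_k-g}{2}^2\le2(G-\scalar{g}{v_k})$ we get
\begin{equation}\label{deficit}
\Gamma\ge W\eta+\frac12\sum_kA_k\norm{v_k-g}{2}^2 .
\end{equation}

For an integer $J\ge0$ let $\Sigma_J$ be the part of the double sum in
\eqref{repr} with $i+k>J$. For fixed $k$, the sum of $\beta^{i-1}$ over these
$i$ is at most $\beta^{\max\set{J-k,0}}s_k\le\beta^{(J-k)/8}s_k$. So
Lemma~\ref{stability} gives
\begin{equation}\label{tail}
\abs{\Sigma_J}\lesssim\xi\beta^{J/8}\sum_ks_k
\Big(\beta^{5k/8}\norm{v_k-g}{2}+\beta^{k/8}\sqrt\eta\Big).
\end{equation}
With $x=\gamma(n-k)$ we have $\gamma s_k\le\min\set{1,x}$ and $m=x+k\gamma$.
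Hence
\[
\frac{s_k^2}{n-k}\le\frac{\min\set{1,1/x}}{\gamma}
\le\frac{1+k\gamma}{\gamma m}.
\]
By the Cauchy--Schwarz inequality and \eqref{deficit},
\[
\sum_ks_k\beta^{5k/8}\norm{v_k-g}{2}
\le\sqrt{2\Gamma}\,\Big(\sum_k\beta^{k/4}\,\frac{1+k\gamma}{\gamma m}\Big)^{1/2}
\lesssim\frac{\sqrt\Gamma}{\gamma\sqrt m}.
\]
The rest of the sum in \eqref{tail} is
$\lesssim\gamma^{-2}\sqrt{\Gamma/W}$, which has the same order by
\eqref{WV_order}. We conclude that
\begin{equation}\label{tail2}
\abs{\Sigma_J}\lesssim\frac{K\beta^{J/8}\sqrt\Gamma}{\gamma},
\qquad\text{and therefore}\qquad
\Sigma_J-\Gamma\lesssim\frac{K^2\beta^{J/4}}{\gamma^2}.
\end{equation}

By \eqref{repr} we have $n^2e_\nu(S_{n,n_0},f)^2-W=\Sigma_0-\Gamma$. The second
estimate in \eqref{tail2} gives $m^2R_4\lesssim K^2$. The first one, together
with $\Gamma\le2m/\gamma^2$, gives $m^2R_4\lesssim\xi$.

Now let $\norm{f}{\infty}\le1$. Clearly $R_\infty\le4$. If $K\le1$, the claim
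follows from $R_\infty\le R_4$. Let $K>1$. Each scalar product in the double
sum of \eqref{repr} is at most $\norm{d_i}{1}\norm{g}{\infty}^2\le8$. The terms
with $i+k\le J$ have total weight at most $J^2$. Hence
\[
m^2R_\infty\lesssim(\gamma J)^2+K^2\beta^{J/4}.
\]
For $J=\lceil8\gamma^{-1}\log K\rceil$ this is $\lesssim\log^2(1+K)$.
\end{proof}

\subsection{Examples}
All chains in this subsection are positive. We begin with $P_\beta$.

\begin{proposition}\label{ex_sticky}
In each of the following cases there are an admissible chain with $P=P_\beta$
and a function $f$ with the stated properties.
\begin{enumerate}[(i)]
\item If $\chi^2\le1/\mu-1$: $\min\pi=\mu$, $\norm{f}{2}=1$ and
\[
n^2e_\nu(S_{n,n_0},f)^2=W+\kappa\,\xi V .
\]
\item For every $\chi$: $\norm{f}{4}=1$ and
\[
n^2e_\nu(S_{n,n_0},f)^2=\sqrt{W^2+\xi^2V^2}.
\]
\item If $\chi\le1$: $\norm{f}{\infty}=1$ and
\[
n^2e_\nu(S_{n,n_0},f)^2=\lambda W .
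\]
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we specify $d\in\ell_2^0$ with $d\ge-1$ and $\norm{d}{2}=\chi$. We
then put $\nu=(1+d)\pi$ and apply \eqref{sticky}.

(i) Take two states with weights $\mu$ and $1-\mu$. Let $f$ have the values
$\sqrt{(1-\mu)/\mu}$ and $-\sqrt{\mu/(1-\mu)}$ there, and let $d=\chi f$. Then
$g=f$, $G=1$ and $\scalar{d}{g^2}=\chi\kappa$.

(ii) Let $D=\set{-1,1}\times\set{0,1}$. Under $\pi$ the coordinates $x,y$ are
independent, $x$ is uniform, and $y=1$ has probability $1/(1+\chi^2)$. Let
$d=\chi^2$ if $y=1$ and $d=-1$ otherwise. Put
\[
f=x\sqrt{a+bd/\chi},\qquad (a,b)=\frac{(W,\xi V)}{\sqrt{W^2+\xi^2V^2}} .
\]
The radicand is nonnegative because $V\le W$. We have $S(f)=0$,
$\norm{f}{4}^4=a^2+b^2=1$, $G=a$ and $\scalar{d}{g^2}=b\chi$.

(iii) Let $r=t/\sqrt{\lambda^2+t^2}$, $D=\set{-1,1}$, $\pi(\pm1)=(1\pm r)/2$
and $f(x)=x$. Put $d=-\chi g/\sqrt G$. Its smallest value is
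$-\chi\sqrt{(1-r)/(1+r)}\ge-1$. From $g^2=G-2rg$ we get
$\scalar{d}{g^2}=2\chi r\sqrt G$. So \eqref{sticky} equals $W(G+2tr\sqrt G)$.
This is $\lambda W$, since $(\sqrt G,r)$ is the unit vector in the direction
$(\lambda,t)$.
\end{proof}

On $\ell_\infty$ the chain $P_\beta$ cannot exploit a large contrast, because
$\scalar{d}{g^2}$ is bounded. We need a rare state from which $f$ keeps its
sign for longer than usual. It must be attached so that the spectral gap is
preserved and the stationary error hardly decreases. For $\chi^2\le m$ one
additional state is enough.

\begin{proposition}\label{ex_three}
Let $\beta\ge9/10$, $m\ge72$ and $2\le\chi^2\le m$. There are an admissible
positive chain with a deterministic start and a function with
$\norm{f}{\infty}=1$ such that
\[
e_\nu(S_{n,0},f)^2\ge\frac{W}{n^2}+\frac{\chi^2}{144\,m^3}.
\]
\end{proposition}

\begin{proof}
Let $D=\set{-1,0,1}$ with $\pi(-1)=1/2$ and $\pi(1)=1/(1+\chi^2)$. Put
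$H=\sqrt{\chi^2-1}\ge1$ and
\[
f=(-1,1,1),\qquad h=(0,-2/H,H).
\]
The functions $1,f,h$ form an orthonormal basis, and $f^2=1$, $fh=h$. Let
$a=H/(12m)$, $b=\sqrt{1-a^2}$ and $u=bh-af$. Note that $a\le aH\le1/12$. Define
\[
P=P_\beta-\beta\gamma\scalar{\,\cdot\,}{u}u .
\]
This operator is self-adjoint, fixes the constants and has the eigenvalues
$1,\beta,\beta^2$. In particular its diagonal entries are positive. For
$x\ne y$ its entry is $\gamma\pi(y)(1-\beta u(x)u(y))$. This is positive since
$u(-1)=a$, $u(0)<0$ and $0<u(1)\le H$. So $P$ is a transition matrix.

We start at $1$. Then $d=\nu/\pi-1=f+Hh$ has norm $\chi$. With
$z_k=\beta^k-\beta^{2k}$ we have $P^k=\beta^kI-z_k\scalar{\,\cdot\,}{u}u$ on
$\ell_2^0$. Therefore
\begin{align*}
fP^kf&=\beta^k-a^2z_k+ab\,z_kh,\\
\scalar{P^jd}{h}&=\beta^jH-z_jb(bH-a)\ge\beta^{2j}H .
\end{align*}
All terms of the double sum in \eqref{repr} are thus nonnegative. We keep those
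with $1\le i,k\le l=\lfloor n/2\rfloor$ and obtain
\begin{align*}
n^2e_\nu(S_{n,0},f)^2
&\ge(1-a^2)W+2abH\sum_{k=1}^lz_k\sum_{i=1}^l\beta^{2i-2}\\
&=(1-a^2)W+2abH\,
\frac{\beta(1-\beta^l)(1-\beta^{l+1})(1-\beta^{2l})}{(1-\beta^2)^2}.
\end{align*}
Here $\beta\ge0.9$, $b\ge0.99$ and $\beta^l\le e^{-35}$, so the last term is at
least $aH/(3\gamma^2)$. With $W\le2m/\gamma^2$ we arrive at
\[
\gamma^2\big(n^2e_\nu(S_{n,0},f)^2-W\big)\ge\frac{aH}{3}-2ma^2
=\frac{H^2}{72\,m}\ge\frac{\chi^2}{144\,m}.\qedhere
\]
\end{proof}

For still larger contrast we replace the rare state by a path.

\begin{proposition}\label{ex_path}
Let $\beta\ge9/10$, and let $L$ be an integer with $72\le L\le m$ and
$9^Lm\le\chi^2$. There are an admissible positive chain with a deterministic
start and a function with $\norm{f}{\infty}=1$ such that
\[
e_\nu(S_{n,0},f)^2\ge\frac{W}{n^2}+\frac{L^2}{61\,m^2}.
\]
\end{proposition}

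\begin{proof}
Let $D=\set{-1,0,\dots,L}$ and $\pi(j)=9^{-j}/m$ for $1\le j\le L$. The total
mass $q$ of these states is at most $1/(8m)$. Let $\pi(-1)=1/2$ and
$\pi(0)=1/2-q$. Let $P$ be the reversible birth and death chain with
\[
p(-1,0)=\frac{\gamma(1+q)}{2},\qquad
p(j,j-1)=\frac{9\gamma}{2}\quad(1\le j\le L).
\]
It leaves each state with probability at most $5\gamma\le1/2$, so it is
positive. We start at $L$. The contrast is then less than $9^Lm\le\chi^2$.

\emph{The gap.} Let $h$ be a function with $h(0)=0$. Put $a=h(-1)$ and
$U=\sum_{j\ge1}\pi(j)h(j)^2$. Since $\abs{S(h)-a/2}\le\sqrt{qU}$, we have
\[
\sd(h)^2\le\frac{a^2}{4}+U+\abs{a}\sqrt{qU}\le\frac{(1+q)a^2}{4}+2U .
\]
Also $\sum_{j\ge1}\pi(j)h(j-1)^2\le U/9$. By the triangle inequality,
\[
\sum_{j\ge1}\pi(j)\big(h(j)-h(j-1)\big)^2\ge\frac49U .
\]
Hence
\[
\scalar{h}{(I-P)h}\ge\frac{\gamma(1+q)a^2}{4}+2\gamma U\ge\gamma\sd(h)^2 .
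\]
Both sides are unchanged if we add a constant to $h$. So the spectrum on
$\ell_2^0$ lies in $[0,\beta]$, and the chain is admissible.

\emph{The stationary error.} Let $f(-1)=-1$ and $f=1$ elsewhere. Then $S(f)=0$
and $\scalar{f}{Pf}=\beta-\gamma q$. By Jensen's inequality for the spectral
measure,
\[
\scalar{f}{P^kf}\ge(\beta-\gamma q)^k\ge\beta^k-\gamma q\,k\beta^{k-1}.
\]
Write $F(l)=l^2e_\pi(S_{l,0},f)^2$ and $F(0)=0$. We obtain
\begin{equation}\label{F}
F(n)\ge W-\frac{2qn}{\gamma}\ge W-\frac{1}{4\gamma^2}.
\end{equation}
Moreover $F(l+1)-F(l)=1+2\sum_{k=1}^l\scalar{f}{P^kf}\le2/\gamma$.

\emph{The start at $L$.} Let $\tau$ be the number of steps needed to reach $0$,
and let $\tau'=\min\set{\tau,n}$. Then $\sum_{i=1}^nf(X_i)=\tau'+Z$. Given
$\tau'=j$, the variable $Z$ is the sum of $f$ over $n-j$ states of the chain
started at $0$. That start has contrast $1/\pi(0)-1\le4$, and
$\sd(fv_k)\le1$. By Lemma~\ref{repr_lem} and \eqref{WV_up},
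\begin{align*}
\abs{\expect(Z\mid\tau'=j)}&\le2/\gamma,\\
\expect(Z^2\mid\tau'=j)&\ge F(n-j)-4/\gamma^2\ge F(n)-2j/\gamma-4/\gamma^2 .
\end{align*}
Put $T=\gamma\,\expect\tau'$. Together with \eqref{F} this gives
\begin{equation}\label{T}
\gamma^2\big(n^2e_\nu(S_{n,0},f)^2-W\big)\ge T^2-6T-\frac{17}{4}.
\end{equation}
The expected number of downward moves among the first $\tau'$ steps is $9T/2$.
If $\tau\le n$, there are at least $L$ such moves. Thus
$9T/2\ge L\Pr(\tau\le n)$. On the other hand
$T\ge m\Pr(\tau>n)\ge L\Pr(\tau>n)$. Adding both inequalities gives
$T\ge2L/11\ge13$. So the right-hand side of \eqref{T} is at least
$T^2/2\ge L^2/61$.
\end{proof}

\subsection{Main Theorem}
We now combine the upper bounds and the examples.

\begin{theorem}\label{main_thm}
Let $\beta\in(0,1)$, $\chi>0$, $n\ge1$ and $n_0\ge0$. Put $m=n(1-\beta)$ and
$\xi=\beta^{n_0}\chi$.
\begin{enumerate}[(i)]
\item If $\mu\in(0,1/2]$ and $\chi^2\le1/\mu-1$, then
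\[
\wc_2(n,n_0)=\frac{W}{n^2}
+\frac{1-2\mu}{\sqrt{\mu(1-\mu)}}\cdot\frac{\xi V}{n^2}.
\]
\item If $m\ge1$, then
\[
R_4(n,n_0)\asymp\min\set{\frac{\xi^2}{m^3},\frac{\xi}{m^2}}.
\]
\item If $m\ge\max\set{21,7\xi}$, then
\[
\wc_\infty(n,n_0)\le\frac{W+\sqrt{W^2+4\xi^2V^2}}{2n^2},
\]
with equality if $\chi\le1$. If the supremum is restricted to positive chains,
both statements hold without any condition on $m$.
\item If $m\ge1$, then
\[
R_\infty(n,n_0)\lesssim\min\set{1,\frac{\log^2(1+\xi/\sqrt m)}{m^2}}.
\]
The reverse estimate holds if $\chi\le1$. It holds for every $\chi$ if $n_0=0$
and $\beta\ge9/10$.
\end{enumerate}
All statements remain true if the suprema are restricted to reversible chains
or to positive chains.
\end{theorem}

\begin{proof}
Parts (i) and (iii) follow from Propositions~\ref{up_2}, \ref{up_infty} and
\ref{ex_sticky}. The upper bounds in (ii) and (iv) are
Proposition~\ref{up_order}. The lower bound in (ii) follows from
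Proposition~\ref{ex_sticky}(ii), from \eqref{WV_order} and from
\[
\sqrt{W^2+x^2}-W\ge\frac13\min\set{x^2/W,\,x},\qquad x\ge0 .
\]

It remains to prove the lower bound in (iv). We apply
Proposition~\ref{ex_sticky}(iii) with $\chi'=\min\set{\chi,1/2}$ in place of
$\chi$. Then $t\le1/2$ and $\lambda-1=t^2/\lambda\asymp t^2$. Hence
\[
R_\infty(n,n_0)\gtrsim(\beta^{n_0}\chi')^2/m^3 .
\]
The right-hand side in (iv) is at most $\min\set{1,\xi^2/m^3}$. So this settles
the case $\chi^2\le2$, and also the case $n_0=0$, $m<72$.

Now let $n_0=0$, $\beta\ge9/10$, $\chi^2>2$ and $m\ge72$. Put
$K=\chi/\sqrt m$. Proposition~\ref{ex_three} with the contrast
$\min\set{\chi^2,m}$ gives $m^2R_\infty\gtrsim\min\set{K^2,1}$. This suffices
if $K<3^{72}$. Otherwise we apply Proposition~\ref{ex_path} with
$L=\lfloor\min\set{m,\log_3K}\rfloor$.

The last assertion holds because all examples are positive.
\end{proof}

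As $\mu\to0$, $\beta\to1$ and $m\to\infty$, the second term in (i) is
asymptotically equal to $2\mu^{-1/2}\xi/m^2$. This is the second term of the
$\ell_2$-bound in \cite[Theorem~2.20]{rudolf12}. For a start at the rare state
it is also that of \cite[Theorem~11]{rudolf10}. So even the constant $2$ is
right. On $\ell_\infty$ the picture is different. For $\beta=0.99$, $n=10^4$,
$n_0=0$ and $\chi=1$, part (iii) gives $R_\infty\approx2\cdot10^{-6}$. The
second term in \cite[Theorem~11]{rudolf10} is at least $4\cdot10^{-4}$ for a
start with this contrast.

\begin{remark}
In \cite{rudolf10} the start is measured by $\norm{\nu/\pi-1}{\infty}$, which
dominates the contrast. For $\chi\ge1$, all examples used in the proof of (ii)
and (iv) satisfy $\norm{\nu/\pi-1}{\infty}\le\chi^2$. For the two-state example
this follows from $r\le t\le\chi'=1/2$. Hence for $\chi\ge1$ these two parts
also give the true order in terms of that parameter.
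\end{remark}

\begin{remark}
The order $n^{-3}$ is a property of the worst case. For one fixed chain and one
fixed function, $e_\nu^2-e_\pi^2$ can have the order $n^{-2}$, as
\eqref{sticky} shows. By \eqref{tail2}, a function in the unit ball of $\ell_4$
can be sensitive to the start only to the extent that its stationary error
falls short of $W/n^2$.
\end{remark}

The closest earlier lower bound that we know is \cite[Theorem~2.25]{rudolf12}.
It determines the worst case on $\ell_2$ after the recommended burn-in, for
each reversible chain, up to $O(m^{-2})$. This uncertainty is as large as the
term studied here. Other explicit upper bounds are found in
\cite{aldous,niemiro,latuszynski}. Two-state chains are known to be extremal
for exponential bounds under a spectral gap, see \cite{leon_perron} and
\cite{fan}. In \cite{fan} a non-stationary start is handled by a factor in
front of the bound, which is a norm of the initial density. The variance of a
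two-state chain from an arbitrary start is an elementary computation, in which
the sum $V$ also occurs; see for instance \cite[Appendix~F.6]{liu}.

Theorem~\ref{main_thm} leaves some questions open. We do not know the exact
value of $\wc_4$, or that of $\wc_\infty$ for large $\chi$. We do not claim that
(iv) is sharp for large $\chi$ and $n_0>0$. We also use the single parameter
$\beta$, whereas the first term in \cite[Theorem~11]{rudolf10} involves only
the second largest eigenvalue. For positive chains the two agree.

\section{Burn-in}\label{burn_sec}

We first show that the stationary bound $2/m$ of
\cite[Proposition~6]{rudolf10} remains valid on $\ell_\infty$ as long as the
contrast after the burn-in is at most $m$.

\begin{corollary}\label{no_remainder}
Let the chain be admissible, and suppose that it is positive or that $m\ge49$.
If $\beta^{2n_0}\chi^2\le n(1-\beta)$, then
\[
\sup_{\norm{f}{\infty}\le1}e_\nu(S_{n,n_0},f)^2\le\frac{2}{n(1-\beta)}.
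\]
\end{corollary}

\begin{proof}
If $m\ge49$, then $7\xi\le7\sqrt m\le m$. So Proposition~\ref{up_infty} applies
in both cases. The number $\lambda W$ is the larger root of $x(x-W)=\xi^2V^2$.
Let $\Lambda=2n/\gamma$. Then
\[
\Lambda-W=n+\frac{2\beta s_0}{\gamma}
\ge s_0\Big(1+\frac{2\beta}{\gamma}\Big)\ge V,
\qquad
\Lambda=\frac{2m}{\gamma^2}\ge\xi^2V .
\]
Hence $\Lambda(\Lambda-W)\ge\xi^2V^2$, and so $\lambda W\le\Lambda$.
\end{proof}

Write $\log_+=\max\set{\log,0}$. For every admissible chain and every
$\e\in(0,1/5]$, an error of at most $\e$ on the unit ball of $\ell_\infty$ is
therefore guaranteed by
\[
n=\left\lceil\frac{2}{\e^2(1-\beta)}\right\rceil,\qquad
n_0=\left\lceil\frac{\log_+(\e\chi/\sqrt2)}{\log(\beta^{-1})}\right\rceil .
\]
This burn-in decreases as the required accuracy grows.

Now let a budget of $N=n+n_0$ states be given. We call
$n_0\in\set{0,\dots,N-1}$ \emph{optimal for $\ell_p$} if it minimizes
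$\wc_p(N-n_0,n_0)$. In \cite{rudolf10,rudolf12} the burn-in
$\lceil\log_+(C)/\log(\beta^{-1})\rceil$, with a constant $C$ that does not
depend on $N$, is justified for all three norms by minimizing the upper bound.
With Theorem~\ref{main_thm} we can minimize the worst case error itself.

\begin{theorem}\label{burn_thm}
Fix $\beta\in(0,1)$ and $\chi>0$.
\begin{enumerate}[(i)]
\item Let $\mu\in(0,1/2)$ and $\chi^2\le1/\mu-1$. Suppose that
$\kappa\chi\beta^j\ne1$ for all integers $j\ge0$. For all sufficiently large
$N$, the only optimal burn-in for $\ell_2$ is
\[
\left\lceil\frac{\log_+(\kappa\chi)}{\log(\beta^{-1})}\right\rceil .
\]
\item For all sufficiently large $N$, the only optimal burn-in for $\ell_4$ and
for $\ell_\infty$ is $0$.
\item Let $N$ be such that
\[
n_*=\left\lceil
\frac{\log_+\big(\chi/\sqrt{N(1-\beta)}\big)}{\log(\beta^{-1})}
\right\rceil\le\frac N2 .
\]
Then, with an absolute constant $C$, every optimal burn-in satisfies
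\[
\abs{n_0-n_*}\le\frac{C}{1-\beta}\ \text{ for }\ell_4,\qquad
n_0\le n_*+\frac{C}{1-\beta}\ \text{ for }\ell_\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w(n)=W(n)/n^2$. This is the mean of $\beta^{\abs{i-j}}$ over all pairs in
$\set{1,\dots,n}^2$. For $1\le k\le n$ the fraction of pairs with
$\abs{i-j}\ge k$ is $(1-k/n)(1-(k-1)/n)$, which increases with $n$. So $w$ is
decreasing. By Proposition~\ref{ex_sticky} we have $R_p\ge0$. Hence
\begin{equation}\label{monotone}
\wc_p(N-n_0,n_0)\ge w(N-j)\qquad\text{for }n_0\ge j .
\end{equation}

(i) and (ii). Fix $j$ and let $N\to\infty$. We have
$V(N-j)\to(1+\beta)/\gamma^2$. By Theorem~\ref{main_thm} and the closed form of
$W$,
\[
\frac{\gamma N^2}{1+\beta}\big(\wc_p(N-j,j)-w(N)\big)\longrightarrow
\begin{cases}
j+\kappa\chi\beta^j/\gamma,&p=2,\\
j,&p\in\set{4,\infty}.
\end{cases}
\]
With $w(N-j)$ in place of $\wc_p(N-j,j)$ the limit is $j$. So by
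\eqref{monotone} the optimal burn-in stays bounded, and for large $N$ it must
minimize the limit. For $p=2$ the increment of the limit from $j$ to $j+1$ is
$1-\kappa\chi\beta^j$. Both claims follow.

(iii) Let $M=N\gamma$. Since $n_0$ and $n_*$ lie in $[0,M/\gamma]$, we may
assume that $M$ exceeds a large absolute constant. Put $n'=N-n_*\ge N/2$ and
$x=(1+\beta)/(\gamma n')$. We will use
\[
0\le\frac{1+\beta}{\gamma n}-w(n)\le\frac{2}{(\gamma n)^2}.
\]
Since $\beta^{2n_*}\chi^2\le M$, Theorem~\ref{main_thm}(ii) gives an absolute
constant $C_1$ with
\begin{equation}\label{benchmark}
\wc_\infty(n',n_*)\le\wc_4(n',n_*)\le x+C_1/M^2 .
\end{equation}

Let $j=\lceil(C_1+33)/\gamma\rceil$. For large $M$ we have $j\le N/4$. If
$n_0\ge n_*+j$, then by \eqref{monotone}
\[
\wc_p(N-n_0,n_0)\ge w(n'-j)\ge x+\frac{\gamma j-32}{M^2}>x+\frac{C_1}{M^2}.
\]
So such an $n_0$ is optimal neither for $\ell_4$ nor for $\ell_\infty$.

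Now let $n_0=n_*-j$ with any $j\ge1$. Then $\xi\ge\sqrt M\beta^{1-j}$ and
$M/2\le m\le M$. By Theorem~\ref{main_thm}(ii) there is an absolute constant
$c>0$ with
\[
\wc_4(n'+j,n_0)\ge w(n'+j)+\frac{c\,\beta^{1-j}}{M^2}
\ge x+\frac{c\,e^{\gamma j-1}-8\gamma j-8}{M^2}.
\]
If $n_0$ is optimal for $\ell_4$, comparison with \eqref{benchmark} gives
$\gamma j\lesssim1$.
\end{proof}

On $\ell_2$, then, the form of the recipe in \cite[Corollary~12]{rudolf10} is
exactly right for large budgets, and the best constant is $C=\kappa\chi$. On
$\ell_4$ the constant should be of the order $\chi/\sqrt{N(1-\beta)}$, and on
$\ell_\infty$ at most of this order. Geyer \cite{geyer} has argued on practical
grounds that a burn-in is unnecessary for a long run from a reasonable start.
Part (ii) confirms this for the worst case on $\ell_4$ and $\ell_\infty$. Part
(i) shows that it fails for the worst case on $\ell_2$ when $\kappa\chi>1$.

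\end{document}
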